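\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Pro}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Memory, Preemption, and Age of Information in Multi-Source M/G/1/1 Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a packet management policy must remember about the sources to reduce the age of information (AoI) in a multi-source M/G/1/1 queue. A policy may admit, preempt, and discard packets in any causal way, but it carries at most $M$ nats across each delivery. For any number of sources, any arrival rates $\lambda_c$, and any service time distribution, we prove that the average AoIs satisfy $\sum_c1/\Delta_c\le\theta+40(M+1)\max_c\lambda_c$, where $\theta$ is the throughput. The source-agnostic preemptive policy has $\sum_c1/\Delta_c=\theta$, so the second term limits the value of source-awareness.

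We then consider $C\to\infty$ sources of equal rate $\lambda_0$, with $C\lambda_0\to\infty$ and $\lambda_0\ln C\to0$, under any service time distribution for which the attainable throughput stays bounded. With preemption, the relative AoI reduction is of order $M\lambda_0$ when $M\lambda_0$ is small. Without preemption, and with finite service variance, it is zero up to a positive threshold. We also characterize the memory needed to come within a factor $1+\eps$ of the optimal average AoI, up to universal constant factors in the memory and in $\eps$, by a selection problem involving a single delivery. This memory is of order $1/(\eps\lambda_0)$ for deterministic and Pareto service times, but only $\ln(1/\eps)/\lambda_0$ for exponential service times.
\end{abstract}

\section{Introduction}
When many sensors report through one server, the freshness of their data depends on which packets the server keeps. Freshness is commonly measured by the age of information (AoI), the age of the newest sample available at the sink \cite{kaul}. Discarding packets can reduce the AoI considerably \cite{costa}.

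For the multi-source M/G/1/1 queue, the average AoI was obtained in \cite{najm} under source-agnostic preemption and in \cite{deng} without preemption. Moltafet, Leinonen, and Codreanu \cite{source} analyzed source-aware preemption, in which a packet replaces only a packet of its own source. They derived the moment generating functions of the AoI under all three policies and found that the best of the three depends on the service time distribution. The authors of \cite{prob} randomized the preemptions, and the work in \cite{elapsed} let them depend on the elapsed service time. Optimal preemption for one source was studied in \cite{li}.

All the multi-source policies above forget the past whenever a packet is delivered. Scheduling studies instead take as a benchmark policies that know the entire history, and they prove constant-factor guarantees for randomized schedules \cite{kadota,saurav}. If packets can be generated at will, a counter suffices to serve the sources cyclically \cite{gamgam}. With random arrivals and no buffer, however, the server has to accept packets from many sources to stay busy. It must then remember which of them it has served. To our knowledge, the literature contains no bound on this memory for the M/G/1/1 queue. The age--memory tradeoff in \cite{ramani} concerns stored copies of updates, which is a different resource.

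The closest earlier result is the choice--memory tradeoff of Alon, Gurel-Gurevich, and Lubetzky \cite{agl}; see \cite{gtz} for memory in load balancing. When balls are placed into $n$ bins with $k$ choices and $m$ bits, the threshold for avoiding collisions is $km\asymp n$. Below it, \cite[Theorem~3.1]{agl} guarantees a constant fraction of the collisions of a random allocation. Here we cannot afford to lose a constant factor, because at a given throughput the whole difference between random and periodic deliveries is a factor of two. In addition, our server buys its choices with idle time or preempted work, at a price set by the service time distribution.

In this work, we bound the AoI of every policy with a given memory and determine how the required memory depends on the service time distribution. The lower bounds use the streaming information cost of Braverman, Garg, and Woodruff \cite{bgw} and the second-moment argument of Kingman \cite{kingman}. The policy that we construct stores sets as unions of complete subtrees, as in \cite{nnl}. Block-based bookkeeping also appears in \cite{agl}.

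\subsection{Contributions}
\begin{itemize}
\item For every finite system, we show that $\sum_c1/\Delta_c$ exceeds the throughput by at most $40(M+1)\max_c\lambda_c$. Hence, for $C$ equal-rate sources and a fixed total rate, $o(C)$ bits give no first-order gain over the best source-agnostic policy.
\item In an overloaded limit with many equal-rate sources and bounded attainable throughput, we show that this linear dependence on $M$ is attained with preemption. Without preemption (and with finite service variance), the gain is zero below a positive threshold.
\item In the same limit, we characterize the memory needed for near-optimal average AoI, up to universal constants in the memory and the accuracy.
\item We evaluate the characterization for several classes of distributions. The memory can be logarithmic in $1/\eps$ or any positive power of $1/\eps$.
\end{itemize}

\subsection{Organization}
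Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:proof} proves the general bounds, and Section~\ref{sec:dist} treats specific distributions. Section~\ref{sec:con} concludes the paper.

\section{System Model and Main Results}\label{sec:model}
There are $C$ independent sources, one server, and no waiting room. Source $c$ generates packets as a Poisson process of rate $\lambda_c$. We write $\lambda=\sum_c\lambda_c$ and $\lambda_{\max}=\max_c\lambda_c$. Service times are independent copies of a positive random variable $S$ with distribution function $F$, and they are unknown until service ends. A preempted or discarded packet is lost.

\subsection{Packet Management Policies}
A \emph{cycle} is the interval between two consecutive deliveries, so it starts with an empty system. A \emph{cycle rule} is any causal, possibly randomized, rule for running one cycle. It observes source indices and times measured from the start of the cycle. It may block an arrival, admit it in place of the packet in service, or discard the packet in service at any time. It is \emph{non-preemptive} if it never removes a packet from service.

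A \emph{policy with memory $M$} has at most $e^M$ states, that is, $M/\ln2$ bits. The state $Z_{n-1}$ selects the rule for cycle $n$. The next state $Z_n$ is a possibly randomized function of $Z_{n-1}$ and of everything observed in that cycle. Memory within a cycle is free, whereas any counter, clock, or AoI value kept across a delivery is part of the state. The policies of \cite{najm,deng,source,prob,elapsed} all have $M=0$.

Let $B_n$ be the length of cycle $n$, $B_n^\circ$ its idle time, $J_n$ the source delivered at its end, and $\F_n$ the history up to that instant. We assume that cycles have finite means. The chain $(Z_n)$ eventually enters a closed irreducible class, and we work with its stationary version on that class, indexed by $n\in\mathbb Z$. The throughput is $\theta=1/\E[B_1]$, and the delivery rate of source $c$ is $r_c=\theta\Pr(J_1=c)$.

\subsection{AoI Definition}
The AoI of source $c$ at time $t$ is $t$ minus the generation time of its latest delivered packet. Its time average is $\Delta_c$, and $\bar\Delta=C^{-1}\sum_c\Delta_c$. We call the interval between two consecutive deliveries of source $c$ a \emph{gap} and denote its length by $Y_c$. The AoI is at least the time since the last delivery, so
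\begin{equation}\label{basic}
\Delta_c\ge\frac{r_c\E[Y_c^2]}{2}\ge\frac1{2r_c}.
\end{equation}
Thus $\sum_c1/\Delta_c\le2\theta$ regardless of the memory. Under source-agnostic preemption, $\Delta_c=1/r_c$ \cite{najm,source}, and the sum equals $\theta$.

\subsection{Summary of the Main Results}
\begin{theorem}\label{T1}
For all $C$, $(\lambda_c)$, and $F$, every policy with memory $M$ satisfies
\[
\sum_{c=1}^C\frac1{\Delta_c}\le\theta+40(M+1)\lambda_{\max}.
\]
A non-preemptive policy with memory $M$ also satisfies
\[
\sum_{c=1}^C\frac1{\Delta_c}\le\theta+80(M+1)\lambda_{\max}\bigl(1-\theta\E[S]\bigr).
\]
\end{theorem}

\begin{corollary}\label{C1}
Let $\lambda_c=\lambda/C$ for all $c$, and let $\theta^*$ be the supremum of the throughput over all policies.
\begin{enumerate}
\item[(i)] Every policy with memory $M$ has $\bar\Delta\ge C/(\theta^*+40(M+1)\lambda/C)$. The infimum of $\bar\Delta$ over policies with $M=0$ that ignore the source indices is at most $(C+4\sqrt C)/\theta^*$.
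\item[(ii)] If $80(M+1)\lambda\E[S]\le C$, every non-preemptive policy with memory $M$ has $\bar\Delta\ge(C-80(M+1))(\E[S]+1/\lambda)$.
\end{enumerate}
\end{corollary}

For comparison with (ii), admitting every packet that finds the server idle gives \cite{deng,source}
\begin{equation}\label{np}
\bar\Delta=C\Bigl(\E[S]+\frac1\lambda\Bigr)+\frac{\lambda\E[S^2]}{2(1+\lambda\E[S])}.
\end{equation}

To state the many-source results, define
\[
G(y)=\E[\min(S,y)],\qquad \sigma=\inf_{y>0}\frac{G(y)}{F(y)},\qquad \ell(y)=G(y)-\sigma F(y)\ge0 .
\]
Here $\sigma$ is the least mean service effort per delivery, as in the restart problem of \cite{luby}. We assume $\sigma>0$, which means that the attainable throughput stays bounded as $\lambda\to\infty$. We choose the time unit so that $\sigma=1$. All sources have rate $\lambda_0=\lambda_0(C)$, the distribution $F$ is fixed, and
\begin{equation}\label{regime}
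C\to\infty,\qquad C\lambda_0\to\infty,\qquad\lambda_0\ln C\to0 .
\end{equation}
Thus each source reports rarely, but together they overload the server. Let
\[
D(\beta)=\limsup_{C\to\infty}\ \inf_{M\le\beta/\lambda_0}\frac{\bar\Delta}{C},\qquad
\beta^*(\eps)=\inf\Bigl\{\beta:D(\beta)\le\frac{1+\eps}2\Bigr\},
\]
where the first infimum is over all policies with the indicated memory. The results below give $D(0)=1$ and $D(\beta)\downarrow1/2$ as $\beta\to\infty$. For non-preemptive policies we assume instead that $\E[S]=1$ and $\E[S^2]<\infty$, and we write $\tilde D$ and $\tilde\beta^*$.

\begin{theorem}\label{T2}
Under these assumptions, there is a constant $c_F>0$, depending only on $F$, such that
\[
\frac1{1+40\beta}\le D(\beta)\le1-c_F\beta\qquad(0\le\beta\le1).
\]
In contrast, $\tilde D(\beta)=1$ for $0\le\beta\le1/80$.
\end{theorem}

The memory needed for near-optimality is described by an auxiliary problem that has no sources and no AoI. Packets carry observable \emph{ranks}, and the pairs (arrival time, rank) form a Poisson process of unit intensity on $(0,\infty)^2$. A \emph{rank rule} ignores the ranks above some finite bound and runs one cycle with service time distribution $F$. Let $B$ be the cycle length and $X$ the rank of the delivered packet. Define
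\[
\rho(\eps)=\inf\{\E[X]:\E[B]\le1+\eps\},
\]
and define $\tilde\rho(\eps)$ in the same way over non-preemptive rank rules.

\begin{theorem}\label{T3}
Under \eqref{regime}, for every $F$ with $\sigma=1$ and every $0<\eps\le10^{-3}$,
\[
\frac{\rho(400\eps)}{21}\le\beta^*(\eps)\le18\rho(\eps).
\]
The same bounds relate $\tilde\beta^*$ and $\tilde\rho$ when $\E[S]=1$ and $\E[S^2]<\infty$.
\end{theorem}

\begin{corollary}\label{C2}
In the setting of Theorem~\ref{T3}, the following hold as $\eps\to0$, with constants that may depend on $F$.
\begin{enumerate}
\item[(a)] Without preemption, $\tilde\beta^*(\eps)=\Theta(1/\eps)$.
\item[(b)] For exponential service, $\beta^*(\eps)=\Theta(\ln(1/\eps))$.
\item[(c)] If $\limsup_{y\downarrow0}F(y)/y<1$, then $\beta^*(\eps)=\Theta(1/\eps)$.
\item[(d)] If $F$ has a nonincreasing hazard rate $h\le1$ with $1-h(y)=\Theta(y^\gamma)$ as $y\downarrow0$ for some $\gamma>0$, then $\beta^*(\eps)=\Theta(\eps^{-1/\gamma})$.
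\end{enumerate}
\end{corollary}

\begin{rem}\normalfont
Case (c) covers the deterministic, Pareto, and log-normal distributions, and gamma distributions with shape above one. Case (d) with $\gamma=1$ covers the Lomax and non-exponential hyperexponential distributions. Hence the lightest and the heaviest tails can require memory of the same order. For exponential service, (a) and (b) show that preemption reduces the dependence on $1/\eps$ from linear to logarithmic. Gamma distributions with shape below one have $\sigma=0$, so the results on $D$ and $\beta^*$ do not apply to them. Theorem~\ref{T1} does.
\end{rem}

\section{Derivation of the Bounds on the AoI and the Memory}\label{sec:proof}
We begin with two lemmas. The \emph{deadline} $\tau_j\le\infty$ of the $j$th packet admitted in a cycle is the elapsed service time at which the rule would remove it if it had not finished. The packet is delivered exactly when its service time is at most $\tau_j$.

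\begin{lemm}\label{L1}
Consider a cycle rule or a rank rule with $\E[B]<\infty$.
\begin{enumerate}
\item[(i)] The delivered packet belongs to a given Poisson substream of rate $x$ with probability at most $x\E[B]$. For a non-preemptive rule, the bound is $x\E[B^\circ]$.
\item[(ii)] Select a set of admitted packets, where the membership of each packet depends only on the arrivals, the randomization, and earlier service times. The set receives expected service $\E[\sum G(\tau_j)]$ and contains the delivered packet with probability $\E[\sum F(\tau_j)]$, both sums being over the set. In particular,
\begin{equation}\label{waste}
\E[B]=\sigma+\E[B^\circ]+\E\Bigl[\sum_j\ell(\tau_j)\Bigr].
\end{equation}
\end{enumerate}
\end{lemm}
\begin{proof}
The bounds in (i) are the expected numbers of substream arrivals during the cycle and during its idle time. In (ii), the admission, membership, and deadline of a packet are jointly independent of its own service time. Conditioning on them gives the two formulas. For the set of all admitted packets, $\E[\sum_jF(\tau_j)]=1$, which gives \eqref{waste}.
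\end{proof}

Let $\kappa$ be a positive function of the state. Define a clock by $V_0=0$ and $V_n-V_{n-1}=\kappa_n:=\kappa(Z_{n-1})$. Let $O(v)=Z_n$ for $V_n\le v<V_{n+1}$. The next lemma is a version of the information cost bound of \cite{bgw} for this clock.

\begin{lemm}\label{L2}
Every policy with memory $M$ satisfies $\int_0^\infty I(O(v);J_1\mid Z_0)\,dv\le M\E[\kappa_1]$. In particular, $\sum_{n\ge1}I(Z_n;J_1\mid Z_0)\le M$.
\end{lemm}
\begin{proof}
Let $\psi(z,v)=I(O(v);J_1\mid Z_0=z)$. The chain rule and the Markov property give
\[
M\ge H(O(v))\ge\sum_{i\ge1}I(O(v);J_i\mid\F_{i-1})=\E\sum_{i\ge1:\,V_{i-1}\le v}\psi(Z_{i-1},v-V_{i-1}).
\]
Integrating over $0\le v\le V$, we obtain for any $L>0$
\[
M\ge\E\Bigl[\frac1V\sum_{i\ge1:\,V_{i-1}\le V-L}\int_0^L\psi(Z_{i-1},v)\,dv\Bigr].
\]
As $V\to\infty$, the ergodic theorem and Fatou's lemma give $M\E[\kappa_1]\ge\int_0^L\E[\psi(Z_0,v)]\,dv$. Now let $L\to\infty$. The last claim is the case $\kappa\equiv1$.
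\end{proof}

We also use the following consequence of the variational formula for relative entropy. For probability measures $P,Q$ and an event $E$,
\begin{equation}\label{dv}
P(E)\le\mathrm{KL}(P\|Q)+\ln\E_Q[e^{\one_E}]\le\mathrm{KL}(P\|Q)+(e-1)Q(E).
\end{equation}

\subsection{The AoI of a Policy With Given Memory}
We now prove Theorem~\ref{T1}. The idea is that a source can have $\Delta_c<1/r_c$ only if a delivery postpones its next expected delivery. Either later states reveal this postponement, which costs memory, or it is hidden by other fluctuations, which themselves raise the AoI.

Choose $\kappa$ such that, for all $c$ and $z$,
\begin{equation}\label{clock}
\kappa(z)\ge\Pr(J_1=c\mid Z_0=z),\qquad\kappa(z)\ge r_c\E[B_1\mid Z_0=z].
\end{equation}
By Lemma~\ref{L1}(i), we may take $\kappa(z)=\lambda_{\max}\E[B_1\mid Z_0=z]$, so that $\theta\E[\kappa_1]=\lambda_{\max}$. A non-preemptive policy has $r_c\le\lambda_{\max}u$, where $u=\theta\E[B_1^\circ]=1-\theta\E[S]$. In that case we may take $\kappa(z)=\lambda_{\max}\E[B_1^\circ+uB_1\mid Z_0=z]$, so that $\theta\E[\kappa_1]=2\lambda_{\max}u$.

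Fix a source $c$ with $\Delta_c<\infty$. Then $\E[Y_c^2]$ and $\E[B_1^2]$ are finite. Put
\[
\chi_n=\one\{J_n=c\},\quad p_n=\E[\chi_n\mid\F_{n-1}],\quad b_n=r_cB_n,\quad\pi_c=\E[\chi_1]=\E[b_1],\quad A_c=\tfrac12r_c^2\E[Y_c^2].
\]
Let $m_n$ be $r_c$ times the conditional mean time from the end of cycle $n$ to the next delivery of $c$. It is a function of $Z_n$ and is therefore bounded. Define
\[
a_n=m_{n-1}-b_n,\qquad d_n=m_n-a_n,\qquad\xi_n=d_n-\chi_nm_n .
\]
Since $m_{n-1}=\E[b_n+(1-\chi_n)m_n\mid\F_{n-1}]$, we have $\E[\xi_n\mid\F_{n-1}]=0$. Finally, let
\[
\Gamma=\chi_1\bigl((m_1-1)^2+(a_1-1)^2\bigr)+(1-\chi_1)d_1^2 .
\]

\begin{lemm}\label{L3}
We have $\pi_c(1-A_c)=\E[\chi_1d_1]-\E[\Gamma]/2$.
\end{lemm}
\begin{proof}
Expanding the square of a gap over its cycles gives $2\pi_cA_c=\E[b_1^2+2b_1(1-\chi_1)m_1]$. Square the identity $b_1+(1-\chi_1)m_1=m_0+\xi_1$, take expectations, and use $\E[m_1^2]=\E[m_0^2]$. This gives
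\[
2\pi_cA_c=\E[\chi_1m_1^2+\xi_1^2]=\E[\chi_1(m_1^2+a_1^2)+(1-\chi_1)d_1^2].
\]
Moreover, $\E[\chi_1m_1]=\E[d_1]=\pi_c$, and so $\E[\chi_1a_1]=\pi_c-\E[\chi_1d_1]$. Hence $\E[\Gamma]=2\pi_cA_c-2\pi_c+2\E[\chi_1d_1]$.
\end{proof}

Write $m(v)=m_n$ for $V_n\le v<V_{n+1}$, and let $E_v=\{m(v)>m_0+19v\}$ for $v\ge0$. Given $Z_0$, this event is determined by $O(v)$.

\begin{lemm}\label{L4}
We have $d_1\le b_1+19\kappa_1+20\int_0^\infty\Pr(E_v\mid\F_1)\,dv$.
\end{lemm}
\begin{proof}
Let $U(v)=(m(v)-m_0-19v)^+$. Between clock points, $U$ decreases at rate $19\cdot\one_{E_v}$. For $n\ge2$, the left limit $U(V_n-)$ is $\F_{n-1}$-measurable, and $\E[m_n-m_{n-1}\mid\F_{n-1}]\ge-\kappa_n$ by \eqref{clock}. The conditional mean jump of $U$ at $V_n$ is therefore at least
\[
-\kappa_n\one\{U(V_n-)>0\}\ge-\int_{V_{n-1}}^{V_n}\one_{E_v}\,dv .
\]
Since $m$ is bounded and $\min_z\kappa(z)>0$, $U$ vanishes after a bounded number of cycles. Summing its increments gives $U(V_1)\le20\int_0^\infty\Pr(E_v\mid\F_1)\,dv$. Finally, $d_1\le b_1+19\kappa_1+U(V_1)$.
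\end{proof}

\begin{lemm}\label{L5}
We have $\int_0^\infty\E[p_1\one_{E_v}]\,dv\le\E[\Gamma]/8.5^2$.
\end{lemm}
\begin{proof}
Define the reflected process
\[
W(v)=\sup_{v'\le v}\{m(v)-m(v')-10.5(v-v')\},\qquad w=\E\int_0^{V_1}W(v)\,dv .
\]
Then $0\le W(v)\le m(v)$. By stationarity, the integral in the lemma equals
\[
\E\int_0^{V_1}\sum_{i\le0}p_i\one\{m(v)>m_{i-1}+19(v-V_{i-1})\}\,dv .
\]
If index $i$ contributes at $v$, then $W(v)>8.5(v-V_{i-1})$. The interval $[V_{i-1},V_i)$, whose length is at least $p_i$, then lies in $[v-W(v)/8.5,v]$. These intervals are disjoint, so the integral is at most $w/8.5$.

It remains to show that $w\le\E[\Gamma]/8.5$. Let $\omega=W(V_1-)$, which is $\F_0$-measurable and lies in $[0,m_0]$. On $[0,V_1)$, $W$ decreases at rate $10.5$ until it reaches zero. Therefore
\begin{equation}\label{drift}
\E[W(0)^2-\omega^2]=21w,\qquad\E[\omega\chi_1]\le\E[\omega\kappa_1]\le w .
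\end{equation}
Also, $W(V_1)=(\omega+m_1-m_0)^+$. We claim that, pathwise,
\begin{equation}\label{path}
W(V_1)^2-\omega^2-2\omega\xi_1\le4\omega\chi_1+2\Gamma .
\end{equation}
If $\chi_1=0$, then $\xi_1=d_1$ and $W(V_1)\le|\omega+d_1|$, so the left side is at most $d_1^2=\Gamma$. If $\chi_1=1$, then $\xi_1=-a_1$ and $W(V_1)\le\min(m_1,|\omega+m_1-a_1|)$. We distinguish two cases.
\begin{itemize}
\item If $\omega\ge a_1$, the left side is at most $m_1^2+a_1^2$. This is at most $4a_1+2\Gamma$, because the difference is $(m_1-2)^2+a_1^2$.
\item If $0\le\omega<a_1$, the left side is at most $2\omega m_1+(m_1-a_1)^2$. The inequality $2\omega m_1+(m_1-a_1)^2\le4\omega+2\Gamma$ is affine in $\omega$. It holds at $\omega=0$ and, by the first case, at $\omega=a_1$.
\end{itemize}
This proves \eqref{path}. Taking expectations and using stationarity, $\E[\omega\xi_1]=0$, and \eqref{drift}, we get $21w\le4w+2\E[\Gamma]$, as required.
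\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $P_{c,v}$ be the law of $O(v)$ given $Z_0$ and $J_1=c$, and let $Q_v$ be its law given $Z_0$. Put $\mathcal I_c=\int_0^\infty\E[p_1\mathrm{KL}(P_{c,v}\|Q_v)]\,dv$. Lemma~\ref{L2} states that $\sum_c\mathcal I_c\le M\E[\kappa_1]$. Lemma~\ref{L4}, inequality \eqref{dv}, and Lemma~\ref{L5} give
\[
\E[\chi_1d_1]\le\E[\chi_1(b_1+19\kappa_1)]+20\mathcal I_c+\frac{20(e-1)}{8.5^2}\E[\Gamma].
\]
The last coefficient is below $1/2$. By Lemma~\ref{L3},
\[
\pi_c(1-A_c)^+\le\E[\chi_1(b_1+19\kappa_1)]+20\mathcal I_c .
\]
Sum this over the sources with finite $\Delta_c$. Since $\max_cr_c\E[B_1]\le\E[\kappa_1]$, the sum is at most $20(M+1)\E[\kappa_1]$. As $A_c\ge1/2$, we have $1/A_c\le1+2(1-A_c)^+$. Hence \eqref{basic} gives
\[
\sum_c\frac1{\Delta_c}\le\theta\sum_{c:\,\Delta_c<\infty}\frac{\pi_c}{A_c}\le\theta+40(M+1)\theta\E[\kappa_1].
\]
The two choices of $\kappa$ give the two claims.
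\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The lower bounds follow from Theorem~\ref{T1} and $\bar\Delta\ge C/\sum_c\Delta_c^{-1}$. In (ii), the bound of Theorem~\ref{T1} is nondecreasing in $\theta$, and $\theta\le\theta_0:=(\E[S]+1/\lambda)^{-1}$. Its value at $\theta_0$ is $\theta_0(1+80(M+1)/C)$.

For the upper bound in (i), a policy with throughput $\theta$ has a cycle rule of mean length $b\le1/\theta$. Run this rule in every cycle, with the true source indices replaced by independent uniform labels. Restart it from an empty system whenever it has run for time $Lb$, where $L>1$. By Markov's inequality, a restart has probability at most $1/L$. Conditioning on the first run shows that the new cycle length $B'$ satisfies
\[
\E[B']\le\frac{bL}{L-1},\qquad\frac{\E[B'^2]}{2\E[B']}\le\frac{Lb}2+\frac{bL}{L-1}.
\]
The delivered sources are now uniform and independent of the cycle lengths, and the system time of a delivered packet is at most $B'$. Thus $\Delta_c\le C\E[B']+\E[B'^2]/(2\E[B'])$. Taking $L=1+2\sqrt C$ gives $\Delta_c\le b(C+4\sqrt C)$.
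\end{proof}

\subsection{The Memory Needed for Near-Optimal AoI}
We prove the lower bound in Theorem~\ref{T3}. Suppose that $M\le\beta/\lambda_0$ and $\bar\Delta\le(1+\eps+o(1))C/2$. We extract a rank rule from the policy.

\emph{Regularity of the gaps.} Let $Y$ be the length of the gap of source $J_1$ that starts at the end of cycle $1$. Then $\theta\E[Y]=C$ and, by \eqref{basic}, $\theta\E[Y^2]\le2C\bar\Delta$. The Cauchy--Schwarz inequality and $\theta\le1$ give, respectively,
\begin{equation}\label{reg}
\E[B_1]\le1+\eps+o(1),\qquad\E[(Y/C-1)^2]\le\eps+o(1).
\end{equation}
By stationarity, the gap that ends with cycle $1$ has the same law as the gap that starts there.

Let $g(c,z)$ be the probability that, from a cycle boundary in state $z$, source $c$ is not delivered within time $C/2$. Call a gap of source $c$ \emph{late} if it contains a cycle boundary, before its end, at which at least $3C/4$ time has elapsed and $g(c,Z_n)>1/8$. From the first such boundary, the gap exceeds $5C/4$ with conditional probability above $1/8$. By \eqref{reg}, a gap is late with probability at most $128\eps+o(1)$.

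If $g(J_1,Z_0)>1/8$, then the gap ending with cycle $1$ is late, or it is shorter than $7C/8$, or $B_1>C/8$. Consequently,
\begin{equation}\label{due}
\Pr(g(J_1,Z_0)>1/8)\le192\eps+o(1).
\end{equation}

\emph{Ranking the sources.} Let $q_n(c,z)=\Pr(c\in\{J_1,\dots,J_n\}\mid Z_0=z)$. The sets $\{c:q_n(c,z)>1/8\}$ increase with $n$ and have at most $8n$ elements. For each $z$, order the sources so that these sets are initial segments. Let $R$ be the position of $J_1$ in the order of state $Z_0$. Then $R>8n$ implies $q_n(J_1,Z_0)\le1/8$.

Let $E_{n,c}$ be the event that $c$ is not delivered within time $C/2$ after cycle $n$. Then
\[
\Pr(E_{n,c}\mid Z_0=z)\le q_n(c,z)+g(c,z).
\]
Fix $T=1+\beta/\eps$ and consider $1\le n\le T/\lambda_0=o(C)$. The event $E_{n,J_1}$ can fail only if $Y\le3C/4$ or $B_2+\dots+B_n>C/4$. This has probability at most $16\eps+o(1)$, uniformly in $n$.

The evolution after cycle $n$ depends on the past only through $Z_n$. Suppose that $q_n(c,z)$ and $g(c,z)$ are both at most $1/8$. By data processing and \eqref{dv}, the relative entropy of the law of $Z_n$ given $(Z_0,J_1)=(z,c)$ with respect to its law given $Z_0=z$ is at least $\Pr(E_{n,c}\mid Z_0=z,J_1=c)-1/2$. For all other pairs it is nonnegative. Averaging and using \eqref{due}, we obtain, for large $C$,
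\begin{equation}\label{info}
I(Z_n;J_1\mid Z_0)\ge\tfrac12\Pr(R>8n)-112\eps-o(1)\ge\tfrac12\bigl(\Pr(R>8n)-\delta\bigr)+\eps,
\end{equation}
where $\delta=230\eps$.

\emph{The rank rule.} Draw $z$ from the stationary law and run its cycle rule, treating ranks in $((j-1)\lambda_0,j\lambda_0]$ as packets of the source in position $j$. For this rank rule, $\Pr(X>8n\lambda_0)=\Pr(R>8n)$. By Lemma~\ref{L1}(i), $X$ has a density, so there is an $x^*$ with $\Pr(X>x^*)=\delta$.

We must have $x^*<8T$. Otherwise, \eqref{info} and Lemma~\ref{L2} would give $M\ge\eps\lfloor T/\lambda_0\rfloor>\beta/\lambda_0$. The same two results now give
\[
\beta\ge\frac{\lambda_0}2\sum_{n\ge1}\bigl(\Pr(X>8n\lambda_0)-\delta\bigr)^+\ge\frac{\E[X\one\{X\le x^*\}]-8\lambda_0}{16}.
\]
Modify the rule so that it only simulates the service of ranks above $x^*$, and restarts when a simulated service finishes. The new rule has mean rank $\E[X\one\{X\le x^*\}]/(1-\delta)$. Its mean length is $\E[B_1]/(1-\delta)$, which is at most $1+400\eps$ for large $C$ because $\delta\le0.23$. Letting $C\to\infty$ gives
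\[
\beta\ge\frac{0.77}{16}\rho(400\eps)\ge\frac{\rho(400\eps)}{21}.
\]
A non-preemptive policy yields a non-preemptive rank rule, so both lower bounds are proved.

\subsection{A Policy That Attains the Bound}
A rank rule may occasionally need very large ranks, and storing one bit for every eligible source would then be too expensive. We assign the large ranks to large blocks of sources, each with a short description, and split a block only when one of its sources is served.

\begin{Pro}\label{P1}
Assume \eqref{regime} and fix a rank rule with $\E[B^2]<\infty$. For large $C$, there are policies with $M\le18\E[X]/\lambda_0$ and $\max_c\Delta_c\le(1+o(1))\E[B]C/2$. They are non-preemptive if the rule is.
\end{Pro}
\begin{proof}
Let the rule ignore the ranks above $\bar x$. Fix a small $\eta>0$, put $L=2\bar x/\eta$ and $T=L/\eta$, and take a large integer $K$. Let $s=2^K$. Split $(0,\bar x]$ into consecutive \emph{bands} $0,\dots,K$ that contain $X$ with probabilities $\phi_i=2^{-i-1}$ for $i<K$ and $\phi_K=2^{-K}$. Their widths $x_i>0$ satisfy
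\begin{equation}\label{bands}
\E[X]\ge\sum_{i<K}2^{-i-1}x_i .
\end{equation}

\emph{One step.} Suppose that at most $x_i/\lambda_0$ sources are assigned to band $i$, for each $i$. Give their packets independent uniform ranks in that band, and block all unassigned sources. Add simulated packets with simulated service times to raise the arrival rate in band $i$ to $x_i$. A \emph{step} is one run of the rank rule on this input. Step lengths are independent copies of $B$. Given the past, a step delivers any given source of band $i$ with probability $\phi_i\lambda_0/x_i$.

\emph{The policy.} Make the sources the leaves of complete binary trees of height $K$. Group the trees into batches of $N=\lceil T/((s+1)\lambda_0)\rceil$, padding the last batch with simulated sources. The batches are processed cyclically, each time from scratch. A batch lasts $H_0=N(s+1)+\lceil L/\lambda_0\rceil$ steps, and one of its trees is opened every $s+1$ steps until all are open.

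A node is \emph{fresh} if none of its leaves has been delivered in the current batch, \emph{finished} if all have, and \emph{split} otherwise. A \emph{block} is a maximal fresh node of an opened tree. The $2^i$ sources of a block of height $i$ are assigned to band $i$. When one of them is delivered, the block is replaced by one block of each height $0,\dots,i-1$.

The batch is abandoned if some band $i$ would receive more than $x_i/\lambda_0$ sources, or if there would be more than $8.1\E[X]/\lambda_0$ split nodes. All its trees are then marked as finished, and its remaining steps are simulated.

\emph{Abandonment has probability $o(1)$.} Measure time in units of $1/\lambda_0$ steps. Consider the continuous-time chain for one tree in which a block of height $i$ is hit, at a uniform leaf, at rate $2^i\phi_i/x_i$.

Until abandonment, the vector counting the opened trees in each of the finitely many configurations has bounded increments. Apart from the regular openings, its conditional mean increment is obtained by applying $\lambda_0$ times the generator of this chain. Over $H_0=O(1/\lambda_0)$ steps, the martingale part is uniformly $O(\lambda_0^{-1/2})$ in probability, by Doob's inequality. By Gronwall's inequality, $\lambda_0$ times the vector converges uniformly in probability to the solution of the corresponding linear differential equation, as in \cite{kurtz}. That solution superposes copies of the chain started at rate at most $1/(s+1)$. Hence, for a nonnegative function $f$ of the configuration, $\lambda_0$ times the sum of $f$ over the opened trees is, with probability $1-o(1)$, always at most
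\begin{equation}\label{fluid}
\frac1{s+1}\,\E\int_0^\infty f(\text{configuration at time }t)\,dt+o(1).
\end{equation}

A tree produces $s\phi_i$ blocks of height $i$. Each has $2^i$ sources and mean lifetime $x_i/(2^i\phi_i)$. For the number of sources in band $i$, the bound \eqref{fluid} is therefore $sx_i/(s+1)+o(1)<x_i$.

A node of height $j$ contains, over time, $2^{j-1-i}$ blocks of height $i<j$. Their lifetimes are independent and exponential with mean $2x_i$, so the longest has mean at most $2x_i(j-i)$. The node stays split for at most the sum over $i<j$ of these longest lifetimes. A tree has $s2^{-j}$ nodes of height $j$. For the number of split nodes, the main term of \eqref{fluid} is therefore at most
\[
\sum_{j=1}^K2^{-j}\sum_{i<j}2x_i(j-i)\le4\sum_{i<K}2^{-i}x_i\le8\E[X],
\]
by \eqref{bands}. Both limits leave strict slack, so abandonment has probability $o(1)$.

\emph{Memory.} List the current batch in preorder with the three symbols fresh, finished, and split, descending only into split nodes. This is a prefix-free description of length at most $N+16.2\E[X]/\lambda_0$. A counter for the batch and step costs $O(\ln C)=o(1/\lambda_0)$ nats. We have $16.2\ln3<17.8$, and $\lambda_0N\to T/(s+1)$, which is arbitrarily small for large $K$. Thus $M\le18\E[X]/\lambda_0$ for large $K$ and $C$.

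\emph{AoI.} A source passes through blocks of decreasing heights and spends on average at most $2x_i/\lambda_0$ steps at height $i$. By Markov's inequality, it is missed in its batch with probability at most $2\bar x/L+o(1)\le2\eta$. These events are independent across rounds. A round of all batches has $H\le(1+2\eta)C$ steps for large $K$ and $C$.

The AoI is at most the time since the start of the last completed batch in which the source was delivered. Going backward, each miss adds $H$ earlier steps, whose lengths are independent of that miss and of the later ones. Averaging over the position in the round gives
\[
\Delta_c\le\frac{\E[B^2]}{2\E[B]}+\E[B]\Bigl(\frac H2+H_0+\frac{2\eta H}{1-2\eta}\Bigr).
\]
Since $H_0=o(C)$ and $\eta$ is arbitrary, the proposition follows.
\end{proof}

To finish the proof of Theorem~\ref{T3}, let $\beta>18\rho(\eps)$ and choose a rank rule with $\E[B]\le1+\eps$ and $18\E[X]<\beta$. Restarting it after a long fixed time makes $\E[B^2]$ finite and changes $\E[B]$ and $\E[X]$ arbitrarily little. Proposition~\ref{P1} gives $D(\beta)\le(1+\eps)/2$. In the non-preemptive case, the optimal rule in Section~\ref{sec:dist}-A already has $\E[B^2]<\infty$. \hfill$\square$

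\subsection{The Value of a Small Memory}
We now prove Theorem~\ref{T2}. By \eqref{waste}, $\theta\le1$, so Theorem~\ref{T1} gives $D(\beta)\ge1/(1+40\beta)$. Without preemption and with $\beta\le1/80$, it gives $\sum_c1/\Delta_c\le1+o(1)$. Together with \eqref{np}, this proves $\tilde D(\beta)=1$. A nearly optimal fixed timeout shows that $\theta^*\to1$, so Corollary~\ref{C1} gives $D(0)=1$. It remains to prove the upper bound for $0<\beta\le1$.

Fix a finite $t_1$ with $p:=F(t_1)>0$ and $\ell(t_1)\le p/8$, and put $y_0=p/16$. Given $\eta>0$, fix a finite $t_0$ with $F(t_0)>0$ and $\ell(t_0)\le\eta F(t_0)$. Consider \emph{priority} packets of rate $x=\beta/18$ and \emph{background} packets of a large rate $\Lambda$.
\begin{itemize}
\item A background packet is admitted only to an idle server. It is discarded after service time $t_0$.
\item A priority packet is admitted to an idle server, or in place of a background packet whose elapsed service is below $y_0$. It is discarded after service time $t_1$.
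\end{itemize}
The cycle length has an exponentially bounded tail. Let $b$ be its mean, and let $\phi$ be the probability that the delivered packet has priority.

We bound the terms of \eqref{waste}. On average $\phi/p$ priority packets are admitted, and they contribute at most $\phi/8$. Background packets with deadline $t_0$ contribute at most $\eta$. Any other background packet has a deadline below $y_0$ and is actually preempted with probability at least $1-F(y_0)\ge1-y_0\ge1/2$. There are thus on average at most $2\phi/p$ of them, and they contribute at most $2\phi y_0/p=\phi/8$. The mean number of idle periods is at most $1+1/F(t_0)+1/p$, so the mean idle time is at most $\eta$ for large $\Lambda$. Hence
\[
b\le1+\phi/4+2\eta .
\]

For every $\tau$, we have $G(\min(\tau,y_0))\ge y_0F(\tau)/2$. Summing over the background packets shows that priority packets are admissible for a mean time of at least $y_0(1-\phi)/2$ per cycle. Thus $\phi\ge pxy_0(1-\phi)/2$, which gives $\phi\ge p^2x/33$.

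Repeating these cycles until a priority packet is delivered defines a rank rule with $X\le x$ and mean length $b/\phi$, in which the background packets are part of the randomization. Apply Proposition~\ref{P1} with this rule to a fraction $\alpha$ of the sources. Use the arrivals of the other sources, thinned to rate $\Lambda$, as the background packets. The rule restarts at each background delivery, so the memory remains at most $18x/\lambda_0=\beta/\lambda_0$.

Background deliveries form a renewal process with mean spacing $b/(1-\phi)$ and independent uniform source indices. Each background source therefore has average AoI $(1-\alpha)Cb/(1-\phi)+O(1)$. With $\alpha=2\phi/(1+\phi)$,
\[
D(\beta)\le b\Bigl(\frac{\alpha^2}{2\phi}+\frac{(1-\alpha)^2}{1-\phi}\Bigr)=\frac b{1+\phi}\le1-\frac{3\phi}8+2\eta .
\]
Letting $\eta\to0$ proves the theorem with $c_F=p^2/1584$. \hfill$\square$

\section{Results for Specific Service Time Distributions}\label{sec:dist}
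We prove Corollary~\ref{C2} by evaluating the rank problem and applying Theorem~\ref{T3}. By \eqref{waste}, a rule with $\E[B]\le1+\eps$ has $\E[B^\circ]+\E[\sum_j\ell(\tau_j)]\le\eps$ when $\sigma=1$.

\subsection{Non-Preemptive Service}
Here $\E[B^\circ]\le\eps$, so the density of $X$ is at most $\eps$ by Lemma~\ref{L1}(i). Hence $\E[X]\ge1/(2\eps)$. Admitting the first packet of rank at most $1/\eps$ attains this bound. Thus $\tilde\rho(\eps)=1/(2\eps)$.

\subsection{Exponential Service}
Here $G=F$, so the mean time spent serving ranks at most $x$ equals $P_x:=\Pr(X\le x)$. The first such packet must arrive during the rest of the cycle. Hence $P_x\le x(\E[B]-P_x)$, and so $P_x\le(1+\eps)x/(1+x)$.

Equality holds for all $x\le1/\eps$ if the rule considers the ranks up to $1/\eps$ and always keeps the lowest rank seen. Integrating $1-P_x$ gives
\[
\rho(\eps)=(1+\eps)\ln(1+1/\eps)-1 .
\]

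\subsection{Service That Rarely Ends Early}
Assume the condition in (c). Since $G(y)/y\to1$ as $y\downarrow0$, there are $y_0>0$ and $0<k\le1$ with $\ell(y)\ge kG(y)$ for $y\le y_0$. As $G$ is continuous and $F$ is upper semicontinuous, the infimum defining $\sigma$ is attained at some $\tau\in(0,\infty]$. Admit ranks up to $1/(\eps F(\tau))$ to an idle server, and use the timeout $\tau$. Then $\E[B]=1+\eps$, so $\rho(\eps)=O(1/\eps)$.

For the lower bound, call an admitted packet \emph{long} if its deadline exceeds $y_0$. The idle time and the service of the other packets have total mean at most $\eps/k$. Those packets are delivered with probability at most $\eps/k$, so a long packet is admitted with probability at least $1-\eps/k$. By Lemma~\ref{L1}(ii) and $F=G-\ell$, the first long packet is delivered with probability at least
\[
(1-\eps/k)G(y_0)-\eps\ge3a,\qquad a:=G(y_0)/6,
\]
for small $\eps$. By Markov's inequality, it is admitted after time $t=\eps/(ka)$ with probability at most $a$. A packet of rank at most $a/t$ arrives by time $t$ with probability at most $a$. Hence $\Pr(X>ka^2/\eps)\ge a$, and $\rho(\eps)=\Omega(1/\eps)$.

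\subsection{Decreasing Hazard Rate}
Assume the condition in (d). Then $\ell(y)=\int_0^y(1-h(t))(1-F(t))\,dt$. Choose $y_1=\Theta(\eps^{1/\gamma})$ with $1-h(y_1)\ge4\eps$. Since $h$ is nonincreasing, $F(y)\le G(y)\le y_1+\ell(y)/(4\eps)$ for all $y$. Summing over the admitted packets of rank at most $x$ gives
\[
\Pr(X\le x)\le xy_1\E[B]+1/4 .
\]
Hence $\rho(\eps)=\Omega(\eps^{-1/\gamma})$.

For the upper bound, let $x_0=k\eps^{-1/\gamma}$ for a large constant $k$, and consider the ranks up to $\max(x_0,2/\eps)$. An idle server admits any of them. Ranks up to $x_0$ always preempt, and the others preempt only higher ranks. The mean idle time is at most $\eps/2$.

Given the past at admission, each deadline $\tau$ is exponential with some rate $\nu\ge x_0$. We have $\E[\ell(\tau)]=O(\nu^{-1-\gamma})$ and $\E[F(\tau)]=\Omega(1/\nu)$. Since $\E[\sum_jF(\tau_j)]=1$, it follows that $\E[\sum_j\ell(\tau_j)]=O(x_0^{-\gamma})\le\eps/2$ for large $k$. Thus $\E[B]\le1+\eps$.

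For $x\ge x_0$, the event $X>x$ requires a delivery before the first arrival of rank at most $x$. Since $h\le1$, this has probability at most $1/x$. Therefore $\E[X]\le x_0+\ln(2/\eps)=O(\eps^{-1/\gamma})$. This completes the proof of Corollary~\ref{C2}.

\section{Conclusions}\label{sec:con}
We bounded the average AoI of every finite-memory packet management policy in the multi-source M/G/1/1 queue. The excess of $\sum_c1/\Delta_c$ over the throughput grows at most linearly with the memory, for any arrival rates and any service time distribution.

For many equal-rate sources in overload and $\sigma>0$, we determined the order of the gain from a small memory and characterized the memory needed for near-optimal AoI. Preemption matters at both ends. It makes a small memory useful, and for exponential service it reduces the memory for accuracy $\eps$ from order $1/(\eps\lambda_0)$ to order $\ln(1/\eps)/\lambda_0$.

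The constants were not optimized. The exact curve $D(\beta)$, the exact non-preemptive threshold, and the corresponding tradeoffs for higher moments of the AoI are not determined here.

\end{document}
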